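# The Number of Example Tuples for Testing a Join Dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

Akutsu and Takasu showed that a functional dependency on a relation of $n$ tuples can be tested from about $\sqrt n$ random tuples. This paper asks what takes the place of the exponent $1/2$ for an arbitrary lossless decomposition, that is, for a join dependency. The error is measured by the number of tuples to be inserted or deleted. For every nontrivial join dependency other than a Cartesian product, it is shown that the number of examples required to detect error $\varepsilon$ with probability $1-\delta$ is
$$\Theta\Big(\min\Big\{n,\ n^{1-\frac1{2\kappa}}\,\varepsilon^{-\frac1\kappa}\,\big(\ln\tfrac1\delta\big)^{\frac1{2\kappa}}\Big\}\Big),$$
where $\kappa$ is Gyssens's degree of cyclicity. The lower bound holds for all algorithms. Thus the exponent is $3/4$ for multivalued and other acyclic dependencies, and at least $5/6$ for every cyclic one. It is also shown that $\Omega(n)$ examples are required if only deletions are counted.

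## 1 Introduction

A main reason for discovering dependencies is to decompose a relation into smaller ones without losing information. When the relation is large, one would like to choose the decomposition from a random part of it. Akutsu and Takasu [1] proved that $O(\sqrt{n\ln(1/\delta)/\varepsilon})$ of the $n$ tuples suffice to test a functional dependency, and they suggested extending their framework to constraints such as multivalued dependencies.

The exact condition for a decomposition to be lossless is a join dependency. This paper asks how the shape of a decomposition determines the number of examples needed to test it. The method of [1], which looks for a violation inside the sample, does not apply for the following reason:

- A join dependency is violated by the *absence* of a tuple, and most tuples are absent from a sample in any case. A sample from a consistent relation is often inconsistent.

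Our algorithm therefore uses some examples to predict tuples that ought to be present. It then checks whether further examples confirm the predictions at the right rate. The predictions must be rationed, since otherwise the correct ones drown out the wrong ones.

The resulting bound is optimal in $n$, $\varepsilon$ and $\delta$ simultaneously (Theorems 1 and 2). Its exponent is $1-1/(2\kappa)$, where $\kappa$ is the degree of cyclicity. This parameter arose from the work of Gyssens and Paredaens on integrity checking [7, 8, 10]. In particular, we obtain a statistical addition to the known characterizations of acyclicity [2]: a join dependency is acyclic if and only if it can be tested from $O(n^{3/4})$ examples for all fixed $\varepsilon$ and $\delta$.

Several related problems have been studied. Kivinen and Mannila gave sample bounds for functional dependencies [14] and for universal sentences [13], where a counterexample is visible in the sample; [13] also discusses universal-existential sentences. Kenig et al. [11] and Kenig and Weinberger [12] studied approximate acyclic join dependencies through entropy and spurious tuples. Chen and Yoshida [4] connected acyclicity with testability for conjunctive queries, in a model with query access. The closest work is that of Canonne et al. [3] on testing conditional independence, which is compared with ours in Section 6. Our lower bound follows the plan used there and in [6], in which light parts with matching moments are hidden among heavy parts. We know of no earlier tight bound for multivalued dependencies in the model of [1], and of no earlier sublinear bound for cyclic join dependencies.

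Section 2 fixes the model, and Section 3 describes the algorithm. Section 4 proves the two bounds. Section 5 treats the inference of all join dependencies. Section 6 compares the result with neighboring cases, and Section 7 concludes.

## 2 Testing from Examples

Let $U=\{A_1,\dots,A_N\}$ be the set of attributes, each with at least $n$ possible values. A relation $T$ is a set of tuples over $U$, and $n=|T|$. Projections to $R\subseteq U$ are written $t[R]$ and $T[R]$.

**[Definition 1]** For a dependency $J$, let $\mathrm{dist}(T,J)$ be the minimum of $|T\triangle T'|$ over all relations $T'$ consistent with $J$. The *error* is $e(T,J)=\mathrm{dist}(T,J)/n$. The *deletion error* is defined in the same way, with the restriction $T'\subseteq T$.

Insertions never help a functional dependency, so both notions extend the error of [1]. The first is the relative distance used in property testing [5]. Section 6 shows that the second admits no sublinear test, apart possibly from Cartesian products.

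**[Definition 2]** A *test* for $J$ is given $n,\varepsilon,\delta$ and a uniformly random $m$-element subset of $T$. With probability at least $1-\delta$, it must return TRUE if $T$ is consistent with $J$, and FALSE if $e(T,J)\ge\varepsilon$. The least $m$ for which a test exists is $m(J,n,\varepsilon,\delta)$.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/3$ and $L=\ln(1/\delta)$. Unless stated otherwise, hidden constants depend only on the dependency.

A *$p$-sample* of $T$ contains each tuple independently with probability $p$. The two kinds of sampling can simulate each other:

- An experiment that inspects at most $m$ random positions of a list of $T$ can be run on $m$ examples. We assign the examples, in random order, to new positions as they are inspected.
- A $p$-sample with at least $m$ tuples yields a uniformly random $m$-element subset.

## 3 An Algorithm to Test a Join Dependency

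### 3.1 Join Dependency

**[Definition 3]** A *join dependency* is a family $J=\{R_1,\dots,R_k\}$ of attribute sets, called *components*, whose union is $U$. Let
$$\mathrm{cl}_J(T)=\{t\mid t[R_i]\in T[R_i]\text{ for all }i\}.$$
$T$ is *consistent* with $J$ if $\mathrm{cl}_J(T)=T$.

We assume that $k\ge2$ and that no component contains another. A multivalued dependency is the case $k=2$. We call $J$ a *product* if its components are pairwise disjoint.

The relation $\mathrm{cl}_J(T)$ is always consistent, because it has the same projections to the components as $T$. If every component of $J$ lies in a component of $J'$, then $J$ implies $J'$.

A *disjoint sum* is a union of relations no two of which share a value in any attribute. A one-tuple summand is an *isolated tuple*. We use three elementary facts.

- **(F1)** Restricting each attribute to a subset of its values preserves consistency.
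- **(F2)** The distance of a disjoint sum is at least the sum of the distances of its summands. This follows by applying (F1) to a nearest consistent relation.
- **(F3)** If the hypergraph $J$ is connected, a disjoint sum of consistent relations is consistent. Indeed, a tuple of the closure takes all its values from one summand.

**[Definition 4]** A family $K$ of components *splits at* $R\in K$ if $K\setminus\{R\}$ can be partitioned into nonempty families $\mathcal A,\mathcal B$ with $(\bigcup\mathcal A)\cap(\bigcup\mathcal B)\subseteq R$. Starting from $J$, replace such a family by $\mathcal A\cup\{R\}$ and $\mathcal B\cup\{R\}$, and continue until no family splits. The final families are the *pieces* of $J$. The *degree of cyclicity* $\kappa$ is the largest number of components in a piece.

For connected $J$, this is the decomposition into minimal hinges of [7, 8, 10]. It is known that $\kappa$ does not depend on the choices made, and that $\kappa=2$ exactly when $J$ is acyclic [7, 10]. Our proofs work with any fixed sequence of splits. There are at most $k-1$ pieces, since a split preserves $\sum(|K|-1)$.

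**[Example 1]** The cycle $\{A_1A_2,A_2A_3,\dots,A_kA_1\}$, $k\geq3$, does not split, so $\kappa=k$. For $k=3$, let
$$T=\{(l,0,0),(0,l,0),(0,0,l)\mid 1\le l\le n/3\}.$$
The closure adds only $(0,0,0)$. The error is $1/n$, while the deletion error is $1/3$.

### 3.2 An Algorithm

The following procedure uses independent $p$-samples $S_0,S_1,\dots,S_k$. Put
$$g=\frac{\varepsilon np^k}{8(k+1)}.$$

> **Procedure** $\mathit{TestJD}(J,\varepsilon,p)$
> 1. $H:=\emptyset$.
> 2. **For all** $v\in S_1[R_1]$ **do**
>    - $c_v:=|\{s\in S_1\mid s[R_1]=v\}|$;
>    - $C_v:=\{t\mid t[R_1]=v\text{ and }t[R_i]\in S_i[R_i]\text{ for }i=2,\dots,k\}$;
>    - add to $H$ a uniformly random subset of $C_v$ of size $\min\{c_v,|C_v|\}$.
> 3. **If** $|H\cap S_0|\le p(|H|-g/2)$ **then return** FALSE **else return** TRUE.

$H$ is the set of predictions. Each tuple of $S_1$ is allowed at most one prediction, so $|H|\le|S_1|$. If $T$ is consistent, then $H\subseteq T$. For fixed $J$, the running time is polynomial in the number of examples.

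## 4 The Number of Examples for Testing a Join Dependency

### 4.1 Preliminaries

**[Definition 5]** A *violation* is a sequence $(h,s_1,\dots,s_k)$ with $h\notin T$, $s_i\in T$ and $s_i[R_i]=h[R_i]$ for all $i$. We call $h$ its *head*. A set of violations is *separated* if any two of them differ in each of the $k+1$ positions.

Separated violations play the role of the violation pairs of [1].

**[Lemma 1]** There is a separated set of at least $\mathrm{dist}(T,J)/(k+1)$ violations.

(Proof) Take a maximal separated set, of size $M$. Let $V$ consist of all the tuples $s_i$ occurring in it, and let $T'=\mathrm{cl}_J(T\setminus V)$. By maximality, every tuple of $T'\setminus T$ is one of the $M$ heads. Moreover, $T\setminus T'\subseteq V$ and $|V|\le kM$. Since $T'$ is consistent, $\mathrm{dist}(T,J)\le(k+1)M$. □

The hinge decomposition replaces $J$ by an equivalent set of smaller dependencies [7, 8]. The next lemma shows that it also preserves the error up to a constant factor.

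**[Lemma 2]** Suppose that $J$ has $r$ pieces. There are join dependencies $J_1,\dots,J_r$ over $U$, each implied by $J$ and each with at most $\kappa$ components, such that for every $T$,
$$\mathrm{dist}(T,J)\le5^{r-1}\max_j\mathrm{dist}(T,J_j).$$

(Proof) We use induction on $r$. The case $r=1$ is trivial. Let the first split be at $R$, with parts $\mathcal A$ and $\mathcal B$. Put
$$X=R\cup\textstyle\bigcup\mathcal A,\qquad Y=R\cup\bigcup\mathcal B,\qquad J'=\mathcal A\cup\{Y\},\qquad J''=\mathcal B\cup\{X\}.$$
Then $X\cap Y=R$, and $J$ implies $J'$ and $J''$. The dependency $J'$ arises from $\mathcal A\cup\{R\}$ by adding new attributes to a single component. Such attributes have no effect on splitting. The same holds for $J''$. By induction, it therefore suffices to prove
$$\mathrm{dist}(T,J)\le5\max\{\mathrm{dist}(T,J'),\mathrm{dist}(T,J'')\}.\tag{1}$$

Let $T'$ and $T''$ be nearest relations to $T$ that are consistent with $J'$ and $J''$, respectively. Both are consistent with $\{X,Y\}$. Hence the tuples of $T'$ with $R$-value $v$ form a product $P'_v\times Q'_v$ of their $X$-projections and their $Y$-projections. Both factors are taken to be empty if $v$ does not occur. Define $P''_v$ and $Q''_v$ from $T''$ in the same way.

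Call $v$ *good* if $P'_v\ne\emptyset$ and $|P'_v\cap P''_v|\ge|P'_v|/2$. For good $v$, all four factors are nonempty. Let
$$T^*=\bigcup_{v\text{ good}}P'_v\times Q''_v .$$

We show that $T^*$ is consistent with $J$. Let $t\in\mathrm{cl}_J(T^*)$. Then $v=t[R]$ is good. Choose $y\in Q'_v$. Since $T^*[X]\subseteq T'[X]$, the tuple formed from $t[X]$ and $y$ lies in $\mathrm{cl}_{J'}(T')=T'$. Thus $t[X]\in P'_v$. The same argument with $T''$ gives $t[Y]\in Q''_v$. Hence $t\in T^*$.

Let $\Delta_v$ count the tuples of $T'\triangle T''$ with $R$-value $v$. If $v$ is good, its contribution to $|T^*\triangle T'|$ is
$$|P'_v|\,|Q'_v\triangle Q''_v|\le2|P'_v\cap P''_v|\,|Q'_v\triangle Q''_v|\le2\Delta_v.$$
Otherwise its contribution is $|P'_v||Q'_v|\le2|P'_v\setminus P''_v||Q'_v|\le2\Delta_v$. Therefore
$$|T\triangle T^*|\le|T\triangle T'|+2|T'\triangle T''|\le 3|T\triangle T'|+2|T\triangle T''|,$$
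which gives (1). □

### 4.2 Upper Bound of the Number of Examples

We first show that many wrong predictions survive the rationing.

**[Lemma 3]** If $e(T,J)\ge\varepsilon$, then $|H\setminus T|\ge g$ with probability at least $1-e^{-g}$.

(Proof) By Lemma 1, fix a separated set of $M\ge\varepsilon n/(k+1)$ violations. Call one of them *live* if $s_i\in S_i$ for $i=2,\dots,k$. By separation, the number $f$ of live violations has distribution $\mathrm{Bin}(M,p^{k-1})$.

Condition on $S_2,\dots,S_k$. This determines $C_v$ for every $v\in T[R_1]$. Let $d_v$ be the number of tuples of $T$ with $R_1$-value $v$, and let $f_v$ be the number of live violations whose head has that value. Then
$$|C_v\cap T|\le d_v,\qquad |C_v\setminus T|\ge f_v,\qquad f_v\le d_v.$$
The last inequality holds because the tuples $s_1$ are distinct.

Add $d_v-|C_v\cap T|$ dummy elements to $C_v$. The padded set has at least $d_v\ge c_v$ elements, and the fraction of them in $C_v\setminus T$ is
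$$q_v\ge\frac{f_v}{f_v+d_v}\ge\frac{f_v}{2d_v}.$$
Order the padded set at random. We may suppose that the procedure takes the first $\min\{c_v,|C_v|\}$ elements that are not dummies. These include every element of $C_v\setminus T$ in the first $c_v$ places.

Let $X_v$ be the number of chosen elements of $C_v\setminus T$. By Hoeffding [9, Theorem 4], the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Since $1-1/e>0.6$,
$$E[e^{-X_v}\mid c_v]\le(1-0.6q_v)^{c_v}.$$
The $c_v$ are independent with distributions $\mathrm{Bin}(d_v,p)$, and the choices for different $v$ are independent. Hence
$$E[e^{-|H\setminus T|}\mid S_2,\dots,S_k]\le\prod_v(1-0.6pq_v)^{d_v}\le e^{-0.3pf}.$$
We average over $f$ and use $1-e^{-0.3p}\ge p/4$ to obtain
$$E[e^{-|H\setminus T|}]\le e^{-Mp^k/4}\le e^{-2g}.$$
Markov's inequality completes the proof. □

**[Lemma 4]** If $T$ is consistent or $e(T,J)\ge\varepsilon$, then $\mathit{TestJD}$ errs with probability at most
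$$4\exp\Big(-\frac{\varepsilon^2np^{2k}}{1280(k+1)^2}\Big).$$

(Proof) Except with probability $e^{-np/3}$, we have $|H|\le|S_1|\le2np$. Given such an $H$, the count $|H\cap S_0|$ is binomial with mean $p|H\cap T|$ and variance at most $2np^2$. Since $g\le np$, Bernstein's inequality shows that it deviates from its mean by $pg/2$ or more with probability at most $2e^{-g^2/(20n)}$.

If $T$ is consistent, the mean is $p|H|$. If $e(T,J)\ge\varepsilon$, the mean is at most $p(|H|-g)$, except with probability $e^{-g}$. In both cases a deviation below $pg/2$ gives the right answer. Finally, $e^{-np/3}$ and $e^{-g}$ are both at most $e^{-g^2/(20n)}$. □

From now on, put
$$\rho_\kappa=\min\Big\{1,\Big(\frac{L}{\varepsilon^2n}\Big)^{1/(2\kappa)}\Big\}.$$

**[Theorem 1]** For every join dependency $J$, $\;m(J,n,\varepsilon,\delta)=O(n\rho_\kappa)$.

(Proof) Let $p=C\rho_\kappa$ for a large constant $C$. If $2(\kappa+1)p\ge1$, read all of $T$ and check $J$ exactly.

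Otherwise let $\varepsilon'=\varepsilon/5^{r-1}$, and draw $p$-samples $S_0,\dots,S_\kappa$. Run $\mathit{TestJD}(J_j,\varepsilon',p)$ on these samples for each dependency of Lemma 2. Return TRUE if every run does.

If $T$ is consistent with $J$, it is consistent with every $J_j$. If $e(T,J)\ge\varepsilon$, then $e(T,J_j)\ge\varepsilon'$ for some $j$. The samples contain at most $2(\kappa+1)np$ tuples, except with probability $e^{-np/3}$. By Lemma 4, the total probability of failure is at most
$$(4r+1)\exp\Big(-\frac{C^{2\kappa}L}{1280\cdot25^{r-1}(\kappa+1)^2}\Big).$$
Since $L>1$, this is at most $\delta$ when $C$ is large. □

### 4.3 Lower Bound of the Number of Examples

Call a family *prime* if it does not split and is not a pair of disjoint sets. A prime family is connected, because a disconnected family of three or more sets splits.

**[Lemma 5]** If $J$ is not a product, it has a prime piece $K$ with $\kappa$ components. Regard $K$ as a join dependency over $\bigcup K$. Then a test for $J$ gives a test for $K$ with the same parameters. This also holds for the deletion error.

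(Proof) If $\kappa\ge3$, take a largest piece. If $\kappa=2$, we need a piece with two intersecting components. A split keeps some intersecting pair in one of the two new families: if a member of $\mathcal A$ meets a member of $\mathcal B$, then both meet $R$. So such a piece exists.

In a split, each member of $\mathcal B$ meets $R\cup\bigcup\mathcal A$ inside $R$, and symmetrically. By induction, each component of $J$ meets $\bigcup K$ inside a component of $K$.

Extend a relation $T$ over $\bigcup K$ to a relation $\tilde T$ over $U$ by making all other attributes constant. By the preceding paragraph, $\tilde T$ is consistent with $J$ exactly when $T$ is consistent with $K$. By (F1), a nearest consistent relation to $\tilde T$ can be chosen with the same constants. Thus both errors are preserved. □

Fix a prime family $K=\{R_1,\dots,R_k\}$. We define relations $B_d$ and $G$, and an integer weight $w(I)$ for each nonempty $I\subseteq G$.

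- **Case $k\ge3$.** Let $t_0$ be the all-zero tuple. For $1\le i\le k$ and $1\le l\le d$, let $t_{i,l}$ have the value $0$ on $R_i$ and the value $(i,l)$ elsewhere. Let $B_d$ consist of these $kd+1$ tuples. Put $G=B_1$ and $w(I)=(-1)^{|G\setminus I|}$.
- **Case $k=2$.** Write $(x,y)$ for the tuple with the value $0$ on $R_1\cap R_2$, the value $x$ on $R_1\setminus R_2$, and the value $y$ on $R_2\setminus R_1$. A set of such tuples is consistent exactly when it is a product set. Let $B_d$ be the $2\times d$ grid, and let $G=B_2$. Put $w(I)=2,-1,0,1$ for $|I|=1,2,3,4$, respectively.

**[Lemma 6]** Let $k\ge3$. A set $I\subseteq B_d$ is inconsistent exactly when $t_0\notin I$ and, for every $i$, it contains some $t_{i,l}$.

(Proof) We first show that $B_d$ is consistent. Let $u\in\mathrm{cl}_K(B_d)$ with $u\ne t_0$. Then $u$ contains some value $(i,l)$. Let $\mathcal A$ be the nonempty family of components on which $u$ contains this value.

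Only $t_{i,l}$ carries this value. Hence $u$ agrees with $t_{i,l}$ on $\bigcup\mathcal A$, and $R_i\notin\mathcal A$. Every attribute of $(\bigcup\mathcal A)\setminus R_i$ has the value $(i,l)$ in $u$, so it lies in no component outside $\mathcal A$. Since $K$ does not split at $R_i$, we have $\mathcal A=K\setminus\{R_i\}$.

If $u[R_i]$ is all zero, then $u=t_{i,l}$. Otherwise $u[R_i]=t_{j,l'}[R_i]$ for some $j\ne i$. Since $u$ is zero on $R_i\cap\bigcup\mathcal A$, this set lies in $R_j$. Then $K$ splits at $R_j$ with parts $\{R_i\}$ and $K\setminus\{R_i,R_j\}$, a contradiction.

Thus $\mathrm{cl}_K(I)\subseteq B_d$. No $t_{i,l}$ can be added by the closure, since it has a value of its own. Finally, $t_{j,l}$ is zero on $R_i$ only when $j=i$. This gives the stated condition for $t_0$ to be added. □

Two relations are *isomorphic* if they differ by a renaming of the values of each attribute. The next lemma says that the weighted subsets of $G$ almost cancel in a sample, and that $B_d$ imitates what is left.

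**[Lemma 7]** Let $p\le1/2$ and $d=\lceil1/p\rceil$. For nonempty $P\subseteq G$, put $j(P)=\max\{1,|P|-k\}$.

(a) Every set of positive weight is consistent, and some set of weight $-1$ is inconsistent. Moreover, $\sum_Iw(I)|I|=0$.

(b) $\big|\sum_Iw(I)\Pr[\text{a }p\text{-sample of }I\text{ equals }P]\big|=O(p^{k+j(P)})$.

(c) A $p$-sample of $B_d$ is isomorphic to $P$ with probability $\Omega(p^{j(P)})$.

(Proof) Put $W(Q)=\sum_{I\supseteq Q}w(I)$. Then $W(Q)=0$ for $1\le|Q|\le k$. For $k\ge3$ this is an alternating binomial sum. For $k=2$ the two sums are $2-3+0+1$ and $-1+0+1$.

(a) For $k\ge3$, the only inconsistent subset of $G$ is $G\setminus\{t_0\}$, by Lemma 6. For $k=2$, the sets of positive weight are $G$ and the singletons, and a diagonal is inconsistent. Also $\sum_Iw(I)|I|=\sum_{t\in G}W(\{t\})=0$.

(b) By inclusion and exclusion, the sum equals $\sum_{Q\supseteq P}(-1)^{|Q\setminus P|}p^{|Q|}W(Q)$. Every nonzero term has $|Q|\ge\max\{k+1,|P|\}=k+j(P)$.

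(c) We have $|B_d|\le3k/p$. So any given subset of size $|P|$ is the sample with probability at least $p^{|P|}(1-p)^{3k/p}\ge4^{-3k}p^{|P|}$. For $k\ge3$, varying the indices $l$ gives at least $d^{|P|-1}$ subsets isomorphic to $P$. For $k=2$, suppose that $P$ meets $a\in\{1,2\}$ columns. There are at least $\binom da\ge d^a/4$ such subsets, and $|P|-a\le j(P)$. □

We write TV for total variation distance. For $p\le1/2$ and integers $a,a'\ge\nu/2>0$,
$$\mathrm{TV}\big(\mathrm{Bin}(a,p),\mathrm{Bin}(a',p)\big)\le2|a-a'|\sqrt{p/\nu}.\tag{2}$$
Indeed, by unimodality the distance for $a'=a+1$ is $p$ times the largest point probability of $\mathrm{Bin}(a,p)$. That probability is at most $(ap(1-p))^{-1/2}$.

**[Lemma 8]** There is a constant $c_0\in(0,1)$ with the following property. Suppose that
$$p\le1/2,\qquad\varepsilon\le c_0,\qquad\varepsilon\nu\ge1/c_0,\qquad\varepsilon^2\nu p^{2k}\le c_0.$$
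Then there are random relations $T_+$ and $T_-$, each with exactly $\nu$ tuples over a given pool of $\nu$ values per attribute, such that

- $T_+$ is always consistent with $K$;
- $\mathrm{dist}(T_-,K)\ge\varepsilon\nu$ always holds;
- the distributions of their $p$-samples have TV at most $1/4$.

(Proof) Let $\eta>0$ be a small constant, and let $d=\lceil1/p\rceil$. In this proof, hidden constants do not depend on $\eta$.

*Construction.* The *core* of $T_\pm$ is a disjoint sum of

- $\mathrm{Poisson}(\eta\nu p)$ copies of $B_d$, and
- $\mathrm{Poisson}(2|w(I)|\varepsilon\nu)$ copies of each $I$ with $\pm w(I)>0$,

where all the numbers are independent. Let $Z$ be the size of the core. By Lemma 7(a), $E[Z]$ is the same for both signs. Moreover,
$$E[Z]=O((\eta+\varepsilon)\nu),\qquad \mathrm{Var}[Z]=O((\eta+\varepsilon)\nu/p).$$

Call the core *bad* if $Z>\nu/2$, or if the sign is minus and there are fewer than $\varepsilon\nu$ inconsistent summands. By the inequalities of Markov and Chebyshev, this has probability $O(\eta+\varepsilon+1/(\varepsilon\nu))$.

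Condition on the core not being bad, and add $\nu-Z$ isolated tuples. Then rename the values of each attribute by an independent, uniformly random injection into its pool. The result is $T_\pm$. The first two properties follow from (F2), (F3) and Lemmas 6 and 7(a).

*The samples.* For each isomorphism type $\pi$ of nonempty relation, let $X_\pi$ count the summands of the core whose sampled part has type $\pi$. Let $Y$ count the sampled tuples among those added to the core. Because of the renaming, the conditional distribution of the sample given $((X_\pi),Y)$ is the same for both signs. It therefore suffices to compare these counts.

We drop the conditioning, at the cost of the probability of a bad core, and put $Y=0$ when $Z>\nu$. Next we replace $Y$ by an independent $\mathrm{Bin}(\nu-z,p)$ variable, where $z=\lfloor E[Z]\rfloor$. For small $\eta$ and $c_0$ we have $z\le\nu/2$. By (2), this replacement changes each joint distribution by at most
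$$\Pr[Z>\nu/2]+2\sqrt{p/\nu}\,\big(\sqrt{\mathrm{Var}[Z]}+1\big)=O\big(\sqrt{\eta+\varepsilon}+\nu^{-1/2}\big).$$
The new variable has the same distribution for both signs.

The $X_\pi$ are now independent Poisson variables, with means $\lambda^\pm_\pi$, say. The two means can differ only if $\pi$ is the type of some $P\subseteq G$. For such a type, with $j=j(P)$, Lemma 7(b) and (c) give
$$|\lambda^+_\pi-\lambda^-_\pi|=O(\varepsilon\nu p^{k+j}),\qquad\lambda^+_\pi=\Omega(\eta\nu p^{1+j}).$$
Since $j\ge1$, the Kullback–Leibler divergence between the two Poisson vectors is at most
$$\sum_\pi\frac{(\lambda^-_\pi-\lambda^+_\pi)^2}{\lambda^+_\pi}=O(\varepsilon^2\nu p^{2k}/\eta)=O(c_0/\eta).$$

By Pinsker's inequality and the preceding estimates, the total distance is $O(\sqrt{\eta+c_0}+\sqrt{c_0/\eta})$. It is at most $1/4$ if we choose first $\eta$ and then $c_0$ small enough. □

**[Theorem 2]** Suppose that $J$ is not a product. There are constants $\varepsilon_0>0$ and $n_0$ such that, for all $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/3$,
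$$m(J,n,\varepsilon,\delta)=\Omega(n\rho_\kappa).$$

(Proof) By Lemma 5, it suffices to treat a prime family $K$ with $k=\kappa$. Choose $0<c_1\le1/2$ with $8c_1^{2k}\le c_0$. Then choose $0<\varepsilon_0\le c_0/2$ with $\varepsilon_0^2\le c_1/40$, and $n_0\ge(\ln3)/\varepsilon_0^2$.

We may assume that $L\le\varepsilon^2n$. Otherwise increase $\varepsilon$ and $\delta$ within their ranges until equality holds. This makes testing no harder and leaves $\rho_k=1$.

Put $p=c_1\rho_k$, $b=\lfloor L\rfloor\ge1$ and $\nu=\lfloor n/b\rfloor\ge n/(2b)$. Lemma 8 applies with $2\varepsilon$ in place of $\varepsilon$, because
$$2\varepsilon\nu\ge\varepsilon n/L\ge1/\varepsilon\ge1/c_0,\qquad(2\varepsilon)^2\nu p^{2k}\le4c_1^{2k}L/b\le c_0.$$

Take $b$ independent copies of $T_+$ on disjoint pools, and add $n-b\nu$ fixed isolated tuples. Do the same with $T_-$. The first relation is consistent. The second has distance at least $2\varepsilon\nu b\ge\varepsilon n$. By coupling the copies one at a time, the two $p$-samples can be made equal with probability at least
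$$(3/4)^b\ge\delta^{\ln(4/3)}>2.1\,\delta .$$
So the two error probabilities of any rule based on a $p$-sample add up to more than $2.1\delta$.

On the other hand, $np\ge c_1n\rho_k^{2k}=c_1L/\varepsilon^2\ge40L$. Hence a $p$-sample has fewer than $np/2$ tuples with probability at most $e^{-np/8}\le\delta^5$. A test with $m\le np/2$ would thus give a rule whose error probabilities add up to at most $2\delta+2\delta^5<2.1\delta$. Therefore $m>c_1n\rho_k/2$. □

Table 1 lists some cases. All cycles have treewidth two, so the exponent is not determined by treewidth.

**Table 1: The number of examples, up to constant factors, when $L\le\varepsilon^2n$**

| Dependency | $\kappa$ | Examples |
|---|---|---|
| Functional (upper bound of [1]) | – | $n^{1/2}\varepsilon^{-1/2}L^{1/2}$ |
| Multivalued or acyclic, not a product | 2 | $n^{3/4}\varepsilon^{-1/2}L^{1/4}$ |
| Triangle | 3 | $n^{5/6}\varepsilon^{-1/3}L^{1/6}$ |
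| Cycle of length $k$ | $k$ | $n^{1-1/(2k)}\varepsilon^{-1/k}L^{1/(2k)}$ |

## 5 Inferring the Approximate Join Dependencies

We now suppose that no candidate dependency is given.

**[Definition 6]** An algorithm *infers* a class of join dependencies if, with probability at least $1-\delta$, its output contains every member of the class that is consistent with $T$, and no member whose error is at least $\varepsilon$.

This guarantee concerns each output dependency separately. That is what is needed when one of them is to be selected as the decomposition.

**[Theorem 3]** Fix $N\ge3$, and let $\omega=\binom N{\lceil N/2\rceil}$. For small $\varepsilon$ and large $n$, inferring all join dependencies on $N$ attributes takes $\Theta(n\rho_\omega)$ examples. Inferring all multivalued dependencies, or all acyclic join dependencies, takes $\Theta(n\rho_2)$ examples. The constants depend only on $N$.

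(Proof) By Sperner's theorem, a join dependency has at most $\omega$ components, so $\kappa\le\omega$. There are at most $2^{2^N}$ join dependencies. The upper bounds follow by applying Theorem 1 to each member of the class, on the same examples, with confidence parameter $\delta/2^{2^N}$.

Inferring a class tests each of its members. For the two smaller classes, apply Theorem 2 to $\{A_1A_2,\,U\setminus\{A_2\}\}$.

For the full class, let $J$ consist of all sets of $\lceil N/2\rceil\ge2$ attributes. Suppose that $J$ splits at $R$. Choose attributes $A\in(\bigcup\mathcal A)\setminus R$ and $A'\in(\bigcup\mathcal B)\setminus R$. Some component contains both, and it belongs to $\mathcal A$ or to $\mathcal B$. In either case $(\bigcup\mathcal A)\cap(\bigcup\mathcal B)\not\subseteq R$, a contradiction. Hence $\kappa=\omega$, and Theorem 2 applies. □

## 6 Comparison with Other Cases

### 6.1 The Deletion Error

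The next theorem explains why insertions are counted in Definition 1.

**[Theorem 4]** Suppose that $J$ is not a product and $\varepsilon\le1/(2\kappa)$. Under the deletion error, every test for $J$ needs $\Omega(n)$ examples.

(Proof) By Lemma 5, we consider a prime family with $k=\kappa$. Let $n$ be large.

For $k\ge3$, take $B_d$ with $d=\lfloor(n-1)/k\rfloor$, and add isolated tuples to reach size $n$. This relation is consistent. Now replace $t_0$ by one more isolated tuple. By Lemma 6, the new relation needs $d\ge n/(2k)$ deletions. The two samples can be coupled to agree with probability $1-m/n$, so $m\ge(1-2\delta)n$.

For $k=2$, let $q=\lfloor\sqrt{n/2}\rfloor$. Compare the $q\times q$ grid with the same grid minus a uniformly random perfect matching $\sigma$. In both cases, add isolated tuples to reach size $n$, and rename the values at random. A product set that avoids $\sigma$ has at most $q$ rows and columns in total, and hence at most $q^2/4$ tuples. So the second relation needs at least $3q^2/4-q\ge n/4$ deletions.

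Consider the part $S$ of a $p$-sample that lies in the grid, before renaming. Given $\sigma$, its likelihood ratio against the full grid is $\mathbf 1[S\cap\sigma=\emptyset](1-p)^{-q}$. With an independent copy $\sigma'$ of $\sigma$, the $\chi^2$-divergence is therefore
$$E\big[(1-p)^{-|\sigma\cap\sigma'|}\big]-1=\sum_{i=1}^q\frac1{i!}\Big(\frac p{1-p}\Big)^i\le e^{2p}-1 .$$
Here we used $E\binom{|\sigma\cap\sigma'|}{i}=1/i!$ and $p\le1/2$. By (2), the numbers of sampled isolated tuples have TV at most $2q\sqrt{p/n}\le\sqrt{2p}$.

For $p=1/100$, the total TV is at most $\frac12\sqrt{e^{2p}-1}+\sqrt{2p}<1/4$. A test with $m\le n/200$ would give error probabilities adding up to at most $2/3+o(1)<3/4$, a contradiction. □

### 6.2 Products

The products, which were excluded from Theorem 2, are indeed easier.

**[Theorem 5]** Let $J$ be a product, and fix $\varepsilon\le1/2$ and $\delta$. Then $m(J,n,\varepsilon,\delta)=O(\sqrt n)$, and $m(J,n,\varepsilon,\delta)=\Omega(\sqrt n)$ for even $n$. The constants may depend on $\varepsilon$ and $\delta$.

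(Proof) The dependencies supplied by Lemma 2 are products with two components. So for the upper bound we may write tuples as pairs.

Let $\gamma$ be the probability that $(x,y')\notin T$, for independent uniform tuples $(x,y),(x',y')\in T$. For $(a,b)\in T$, consider the product set
$$T_{ab}=\{(x,y)\mid(x,b)\in T,\ (a,y)\in T\}.$$
The average of $|T\setminus T_{ab}|$ over $(a,b)\in T$ is at most $2\gamma n$. Also $\sum_{(a,b)\in T}|T_{ab}\setminus T|\le\gamma n^2$, by counting the pairs $((x,b),(a,y))$. Hence $e(T,J)\le3\gamma$.

Form $\ell=\lceil C\sqrt n\rceil$ independent tuples $(x,y')$ as above, and let $H$ be the set of them. If $T$ is consistent, they are uniform on $T$ and have $O(1)$ repetitions in expectation. Then $|H\cap T|\ge(1-\varepsilon/8)\ell$ with probability $1-o(1)$. If $e(T,J)\ge\varepsilon$, then $|H\cap T|\le(1-\varepsilon/4)\ell$ with probability $1-o(1)$.

Take an independent $p$-sample $S_0$ with $p=n^{-1/2}$, and return TRUE if $|H\cap S_0|\ge(1-3\varepsilon/16)p\ell$. By Chebyshev's inequality, the error probability is at most $256/(\varepsilon^2C)+o(1)$. This is below $\delta$ for large $C$ and $n$.

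For the lower bound, keep all but two components constant. Compare the $2\times(n/2)$ grid with the relation obtained from it by giving every tuple a column of its own. The latter has error at least $1/2$: a product set using at most one of the two rows misses $n/2$ tuples, and one using both is wrong once in every column. After random renaming, the samples can be coupled to agree unless both tuples of some column are drawn. This has probability at most $m^2/(2n)$, so $m\ge\sqrt{2n/3}$. □

Some restriction on $n$ is necessary here. If $n$ is prime, a product of two sets with $n$ tuples is a single row or column, and $O(1)$ examples suffice.

### 6.3 Conditional Independence

A multivalued dependency holds exactly when the uniform distribution on $T$ satisfies the corresponding conditional independence (see [12]). For arbitrary distributions and constant accuracy, Canonne et al. [3] showed that this property takes $\Theta(n^{6/7})$ samples when the conditioning variable has $n$ values and the other two are binary. It takes $\Theta(n^{7/4})$ samples when all three have $n$ values.

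For relations, Theorems 1 and 2 give $\Theta(n^{3/4})$, however large the domains are. Our algorithm exploits the fact that every present tuple is sampled at the same known rate, which is the uniformity assumption of [1].

## 7 Conclusion

We have determined, up to a constant factor, the number of example tuples needed to test any join dependency other than a product. The degree of cyclicity $\kappa$ fixes the exponents of $n$, $\varepsilon$ and $\ln(1/\delta)$. Together with the products, the exponents of $n$ that occur are exactly $\frac12,\frac34,\frac56,\frac78,\dots$.

The constants have not been optimized, and we have made no experiments. Two questions are left open. One is how the exponent changes when $n$ is unknown. The other concerns the distance to a relation satisfying several join dependencies at once, where a tuple inserted for one dependency may force insertions for another.
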